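# The exact reconstruction threshold for three-state channels with unequal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Kesten–Stigum bound is the exact reconstruction threshold for every three-state channel $K=e^Q$, where $Q$ is an irreducible reversible generator whose stationary law lies in a fixed neighborhood of the uniform law. The transition rates are otherwise arbitrary, and the tree is any observed Galton–Watson tree of finite mean $d>1$. If $\lambda$ is the second eigenvalue of $K$, reconstruction occurs exactly when $d\lambda^2>1$. At equality the $\chi^2$-information at depth $\ell$ is $O(1/\ell)$, and this order is sharp when the offspring variance is finite. The proof uses no computer verification. Starting from the known theorem for the fully symmetric channel, we also show that the threshold stays exact on regular and Poisson trees under small reversible or circulant perturbations of that channel, for either sign of its parameter. Both results give exact weak-recovery thresholds for the corresponding three-community block models with equal expected degrees.

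## 1 Introduction

A Markov chain indexed by a tree may or may not remember its initial state. The Kesten–Stigum condition $d\lambda^2>1$ guarantees that it does. For the three-state Potts channel on regular and Poisson trees, the converse was recently proved in [11]. That channel has one parameter, and its invariance under permutations of the states is used throughout the proof. In this paper we remove the invariance. We allow three unrelated transition rates, slightly unequal stationary weights, and any offspring law of finite mean.

### 1.1 Model and results

Let $K$ be an irreducible aperiodic stochastic matrix on $\{1,2,3\}$ with stationary law $\pi$. Let $\lambda<1$ be the largest modulus of its nontrivial eigenvalues. Take a Galton–Watson tree with offspring count $D$ and mean $d=\mathbb ED\in(1,\infty)$; constant $D$ gives a regular tree. The root spin has law $\pi$, and each child independently draws its spin from the row of $K$ indexed by its parent's spin.

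At depth $\ell$ one observes the first $\ell$ generations of the tree and the spins in generation $\ell$. If $p^{(\ell)}$ is the resulting posterior law of the root spin, put

$$
a_\ell=\mathbb E\|p^{(\ell)}-\pi\|_{\rm TV},\qquad
\mu_\ell=\frac12\,\mathbb E\sum_i\frac{(p^{(\ell)}_i-\pi_i)^2}{\pi_i}.
$$

We do not condition on survival. Both sequences are nonincreasing by data processing, and $(\min_i\pi_i)\,\mu_\ell\le a_\ell\le\sqrt{\mu_\ell/2}$. *Reconstruction* means that their limits are positive.

**Theorem 1.1 (Exact threshold for unequal rates).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $K=e^Q$, where $Q$ is an irreducible three-state generator, reversible with respect to a law $\pi$ satisfying*

$$
\max_i|\pi_i-1/3|\le\varepsilon_0. \tag{1.1}
$$

*For every offspring law of mean $d\in(1,\infty)$, reconstruction occurs if and only if $d\lambda^2>1$. Moreover, for $\ell\ge1$,*

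$$
\mu_\ell\le C(d\lambda^2)^\ell\quad\text{if }d\lambda^2<1,\qquad
\mu_\ell\le C/\ell\quad\text{if }d\lambda^2=1,
$$

*where $C$ depends on $K$ and the offspring law. If $\mathbb ED^2<\infty$, both bounds are sharp up to constant factors.*

We do not compute $\varepsilon_0$. It is independent of the rates and of the offspring law. The channels covered form a set with nonempty interior in the five-dimensional family of reversible channels. They include:

- $e^Q$ for every irreducible symmetric generator, even when one of its three rates is zero;
- the channels $K_{ij}=\theta\mathbf 1_{i=j}+(1-\theta)\pi_j$ with $0<\theta<1$ and $\pi$ as in (1.1).

Some restriction on $\pi$ is necessary. Merging two states in the second example gives a binary channel, and sufficiently unbalanced binary channels allow reconstruction below the Kesten–Stigum bound [8].

Write $P_\theta(i,j)=\theta\mathbf 1_{i=j}+(1-\theta)/3$ for the Potts channel. Our second result reaches negative and complex eigenvalues. Call $K$ *normal* if it commutes with its adjoint in $L^2(\pi)$. Reversible matrices and circulant matrices are normal.

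**Theorem 1.2 (Stability for either sign).** *Let $D$ be constant with value at least $2$, or Poisson with mean $d>1$, and let $-1/2\le\theta<1$. There is a neighborhood of $P_\theta$, depending on the offspring law, in which every normal stochastic matrix has reconstruction if and only if $d\lambda^2>1$.*

The proof of Theorem 1.1 is self-contained. The proof of Theorem 1.2 uses the main theorem of [11], whose negative-parameter case is computer-assisted.

### 1.2 History and significance

Sufficiency of $d\lambda^2>1$ goes back to Kesten and Stigum [7]. For the symmetric binary channel, necessity is due to Bleher, Ruiz and Zagrebnov [2], and general trees were treated by Evans, Kenyon, Peres and Schulman [4]. Borgs, Chayes, Mossel and Roch [3] showed that the threshold remains exact for nearly symmetric binary channels. Our theorems give a three-state counterpart of their result, and in Theorem 1.1 the asymmetry of the rates need not be small.

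Sly [14] proved sharpness for the three-state Potts channel on regular trees of large degree, and showed that it fails for five or more states. Mossel, Sly and Sohn [10] treated three and four states on Galton–Watson trees of large mean, under tail and tightness assumptions. The closest earlier result is [11, Theorem 1.1]: for $-1/2\le\theta\le1$, on every regular tree with $d\ge2$ and every Poisson tree with $d>1$, the channel $P_\theta$ has reconstruction exactly when $d\theta^2>1$. The ferromagnetic four-state Potts channel has since been settled on the same trees [12], and by a capacity criterion on bounded-degree trees [13].

These nonbinary sharpness results all concern fully symmetric channels. The entropy criteria of Formentin and Külske [5] and of Gu and Polyanskiy [6] apply without symmetry, but do not in general reach the Kesten–Stigum bound.

### 1.3 Proof strategy and its precedents

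We follow two measures of information: the mean $\bar x$ of half the $\chi^2$-divergence of the posterior from $\pi$, and the mean $\bar J$ of half the symmetrized relative entropy. The first contracts by $\lambda^2$ along an edge but is not subadditive over branches. The second is additive over branches, as in [5], but need not contract by $\lambda^2$. Their maximum has both properties when the branches are identically distributed.

Section 3 proves the edge inequality. It reduces entropy production to the Poincaré inequality by a Cauchy–Schwarz comparison of Stroock–Varopoulos type.

Section 4 bounds the excess of $\bar x$ when two experiments are combined, in the spirit of the merging argument of [3]. Without symmetry the excess can be positive, because the experiments may be informative in different directions. Section 5 deals with this through a dichotomy. If the product of $j$ identical branches has turned away from the direction of a single branch, then the branches are already so redundant that mutual information gives the required bound. Section 6 contains the local estimate for Theorem 1.2, and Section 7 completes the proofs.

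Several devices come from [11]: the complex posterior coordinate, the use of $\bar J$ to control third moments, and the estimate of redundancy between successive branches by a linear estimator. Combining a local estimate with a finite-depth bound follows [14] and [11].

### 1.4 A consequence for community detection

Let $M$ be a symmetric nonnegative $3\times3$ matrix with $\sum_jM_{ij}\pi_j=d>1$ for every $i$. Give $n$ vertices independent labels $\sigma_v$ with law $\pi$, and join $u,v$ independently with probability $M_{\sigma_u\sigma_v}/n$. Let $\Omega_i$ be the set of vertices with label $i$.

Following [1, Definition 3], *weak recovery* means producing from the graph a set $S$ such that, for some fixed $\epsilon>0$ and with probability tending to one, two of the fractions $|S\cap\Omega_i|/|\Omega_i|$ differ by more than $\epsilon$.

**Corollary 1.3.** *Suppose that the reversible matrix $K_{ij}=M_{ij}\pi_j/d$ satisfies the hypotheses of Theorem 1.1, or lies in a neighborhood given by Theorem 1.2 for Poisson offspring of mean $d$. Then weak recovery is impossible if $d\lambda^2\le1$, and is achievable in time $O(n\log n)$ if $d\lambda^2>1$.*

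## 2 Posterior experiments and linear estimators

### 2.1 Likelihoods and information functionals

Write $\langle h\rangle=\sum_i\pi_ih_i$ and $\|h\|^2=\langle h^2\rangle$. Products and functions of vectors are taken coordinatewise. Let $H=\{h:\langle h\rangle=0\}$, and let $g\otimes h$ be the operator $f\mapsto\langle hf\rangle g$.

An *experiment* is an observation of a spin with prior $\pi$. If $p$ is the posterior, its likelihood vector is $m=p/\pi$. The vector $v=m-1$ lies in $H$, and $\mathbb Ev=0$. Given spin $i$, the observation has density $m_i$ with respect to its marginal law. Define

$$
x=\tfrac12\|v\|^2,\qquad J=\tfrac12\langle v\log m\rangle,\qquad I=\langle m\log m\rangle .
$$

Bars denote expectations under the marginal law. Thus $\mu_\ell$ is $\bar x$ for the depth-$\ell$ experiment. The covariance operator $\Sigma=\mathbb E[v\otimes v]$ on $H$ has trace $2\bar x$.

Taylor's formula gives

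$$
J=\frac12\int_0^1\Big\langle\frac{v^2}{1+tv}\Big\rangle dt,\qquad
I=\int_0^1(1-t)\Big\langle\frac{v^2}{1+tv}\Big\rangle dt. \tag{2.1}
$$

We also have

$$
3I\le 2J+x. \tag{2.2}
$$

Indeed, the scalar function $(m-1)\log m+(m-1)^2/2-3(m\log m-m+1)$ and its derivative vanish at $1$, and its second derivative is $(1-1/m)^2$.

### 2.2 Edges and products

Passing an experiment from a child to its parent replaces $m$ by $Km$ and leaves the marginal law of the observation unchanged.

Now combine two experiments that are independent given the spin. Sample their likelihood vectors $m,m'$ independently from their marginal laws, and put

$$
w=\langle vv'\rangle,\qquad Z=\langle mm'\rangle=1+w,\qquad y=vv'-w.
$$

By Bayes' formula, the product experiment has likelihood vector $m^*=mm'/Z$, under the product law weighted by $Z$. Set $m^*=1$ when $Z=0$. The experiment at depth $\ell+1$ is the product of $D$ copies of the depth-$\ell$ experiment, each passed through an edge, with $D$ observed.

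Let $e=v^*-v-v'$. Since $Zv^*=v+v'+y$, we have

$$
Ze=y-w(v+v'). \tag{2.3}
$$

**Lemma 2.1 (Product identities).** *With expectations under the product of the marginal laws, and $B=\frac12Z\|e\|^2-w^2$,*

$$
\Sigma^*=\Sigma+\Sigma'-\Sigma\Sigma'-\Sigma'\Sigma+\mathbb E[Z\,e\otimes e],
\qquad \bar x^*=\bar x+\bar x'+\mathbb EB, \tag{2.4}
$$

$$
\bar I^*=\bar I+\bar I'-\mathbb E[Z\log Z],\qquad \bar J^*=\bar J+\bar J'. \tag{2.5}
$$

*Proof.* With $s=v+v'$,

$$
Z\,v^*\otimes v^*=Z\,e\otimes e+(s+y)\otimes s+s\otimes(s+y)-Z\,s\otimes s .
$$

Any term that is linear in $v$ or in $v'$ has mean zero. Hence $\mathbb E[(s+y)\otimes s]=\Sigma+\Sigma'$ and $\mathbb E[Z\,s\otimes s]=\Sigma+\Sigma'+\Sigma\Sigma'+\Sigma'\Sigma$. This proves the first identity. The second follows by taking traces, because $\mathbb Ew^2=\operatorname{tr}\Sigma\Sigma'$.

For $\bar I^*$, expand $\log m^*=\log m+\log m'-\log Z$. Finally, $2\bar J=\sum_{i,j}\pi_i\pi_j\,\mathbb E[m_i\log(m_i/m_j)]$. This is a combination of relative entropies between conditional laws of the observation, and each of them adds over independent observations. ∎

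### 2.3 Linear estimators

**Lemma 2.2.** *Let $\Sigma_j$ be the covariance operator of the product of $j$ copies of an experiment. Then*

$$
\Sigma_j\succeq \frac{j\,\Sigma_1}{1+(j-1)\|\Sigma_1\|_{\rm op}} .
$$

*Proof.* Let $v^{(k)}$ be the centered likelihood vector of copy $k$, and $v$ that of the product. For $f\in H$ put $L=\sum_k\langle fv^{(k)}\rangle$. Under the joint law of the observations,

$$
\mathbb E[L\langle fv\rangle]=j\langle f\,\Sigma_1f\rangle,\qquad
\mathbb EL^2=j\langle f\,\Sigma_1f\rangle+j(j-1)\|\Sigma_1f\|^2 .
$$

The first identity is the tower property. The second uses the joint density $1+w$ of two copies. Now apply Cauchy–Schwarz and $\|\Sigma_1f\|^2\le\|\Sigma_1\|_{\rm op}\langle f\,\Sigma_1f\rangle$. ∎

The next statement is the classical second-moment bound.

**Proposition 2.3.** *Let $\kappa=d\lambda^2>0$. If $\mathbb ED^2<\infty$, then*

$$
\frac1{2\mu_\ell}\le\kappa^{-\ell}+\frac{\mathbb E[D(D-1)]}{d^2}\sum_{k<\ell}\kappa^{-k}. \tag{2.6}
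$$

*For every offspring law of finite mean, $\kappa>1$ implies reconstruction.*

*Proof.* Choose a possibly complex eigenvector with $Kf=\lambda_0f$, $|\lambda_0|=\lambda$, $\langle f\rangle=0$ and $\langle|f|^2\rangle=1$. Put $L_\ell=(d\lambda_0)^{-\ell}\sum_{|u|=\ell}f(\sigma_u)$. Its conditional mean given root spin $i$ is $f_i$. Splitting over the children of the root gives

$$
\mathbb E|L_{\ell+1}|^2=\kappa^{-1}\mathbb E|L_\ell|^2+\mathbb E[D(D-1)]/d^2 .
$$

So $\mathbb E|L_\ell|^2$ equals the right side of (2.6). Cauchy–Schwarz gives $1\le\mathbb E|L_\ell|^2\,\mathbb E|\langle fv\rangle|^2\le2\mu_\ell\,\mathbb E|L_\ell|^2$.

If $\kappa>1$, keep at most $N$ randomly chosen children of each vertex, with $N$ so large that $\lambda^2\,\mathbb E\min(D,N)>1$. This discards information, and (2.6) proves reconstruction on the pruned tree. ∎

## 3 Contraction along an edge

**Proposition 3.1 (Edge inequality).** *Let $K=e^Q$, with $Q$ irreducible and reversible, and suppose $\min_i\pi_i\ge0.33$. For every positive likelihood vector $m$,*

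$$
x(Km)\le\lambda^2x(m),\qquad J(Km)\le\lambda^2\big[\lambda J(m)+(1-\lambda)x(m)\big]. \tag{3.1}
$$

*Proof.* Let $\gamma$ be the spectral gap of $Q$, so that $\lambda=e^{-\gamma}$. Along $m(t)=e^{tQ}m$ we have $x(t)\le e^{-2\gamma t}x(0)$. We show that

$$
-\frac{dJ}{dt}\ge\gamma(3J-x). \tag{3.2}
$$

Then $(e^{3\gamma t}J)'\le\gamma e^{\gamma t}x(0)$, and integration over $[0,1]$ gives (3.1).

Fix a time and relabel the states so that $m_1\le m_2\le m_3$. Put $\psi(m)=(\log m-1/m)/2$ and $E_{ij}=(m_i-m_j)(\psi(m_i)-\psi(m_j))$. Choose a vector $f$ with $f_2-f_1=\sqrt{E_{12}}$ and $f_3-f_2=\sqrt{E_{23}}$. Since $\psi$ is increasing, Cauchy–Schwarz gives $(f_3-f_1)^2\le E_{13}$. Reversibility and the Poincaré inequality now yield

$$
-\frac{dJ}{dt}=\sum_{i<j}\pi_iQ_{ij}E_{ij}\ge\sum_{i<j}\pi_iQ_{ij}(f_i-f_j)^2\ge\gamma\operatorname{Var}_\pi f .
$$

It remains to prove $\operatorname{Var}_\pi f\ge3J-x$.

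Put $c_1=\pi_1(1-\pi_1)$, $c_3=\pi_3(1-\pi_3)$ and $c=\pi_1\pi_3$. Since every $\pi_i$ lies in $[0.33,0.34]$, we have $c_1,c_3\ge1.97c$. Two vectors with successive increments $(a,b)$ and $(p,q)$ have covariance

$$
c_1ap+c_3bq+c(aq+bp).
$$

Let $(a,b)$ be the increments of $m$ and $(p,q)$ those of $\log m$, so that this covariance is $2J$. Put $\hat p=2\sinh(p/2)$ and $\hat q=2\sinh(q/2)$. Then $2E_{12}=ap+\hat p^2$ and $2E_{23}=bq+\hat q^2$. Cauchy–Schwarz in the cross term gives

$$
2\operatorname{Var}_\pi f\ge\big[c_1ap+c_3bq+2c\sqrt{abpq}\big]+\big[c_1\hat p^2+c_3\hat q^2+2c\hat p\hat q\big].
$$

Let $\Lambda_-=a/p$ and $\Lambda_+=b/q$ be the two logarithmic means, with value $m_2$ when the denominator vanishes. The first bracket equals

$$
2J-c\,pq\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2 .
$$

For the second bracket use $\hat p\ge p+p^3/24$, the same bound for $\hat q$, and $p^4+q^4\ge pq(p^2+q^2)$. It is at least

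$$
\operatorname{Var}_\pi(\log m)+\frac{c_1p^4+c_3q^4+c\,pq(p^2+q^2)}{12}
\ge 4J-2x+0.123\,c\,pq(p+q)^2 .
$$

Here $\operatorname{Var}_\pi(\log m)\ge4J-2x$ follows from $\operatorname{Var}_\pi(m-\log m)\ge0$. It therefore suffices to check that

$$
\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le0.123\,(p+q)^2. \tag{3.3}
$$

We have $m_1+m_2+m_3\le100/33$, and logarithmic means are at most arithmetic means. Hence $\Lambda_-\le\Lambda_+\le50/33$ and $\Lambda_-+\Lambda_+\le25/11$. If $q\ge3.6$, the right side of (3.3) exceeds $50/33$ and we are done. If $q\le3.6$, then

$$
\Lambda_+=m_2e^{q/2}\frac{\sinh(q/2)}{q/2}\le m_2e^{q/2+q^2/24}\le m_2e^{0.65q},
\qquad \Lambda_-\ge m_2e^{-p/2}.
$$

Comparing the logarithmic and quadratic means of $\sqrt{\Lambda_+}$ and $\sqrt{\Lambda_-}$, we obtain

$$
\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le\frac{\Lambda_++\Lambda_-}{8}\log^2\frac{\Lambda_+}{\Lambda_-}\le\frac{25}{88}(0.65)^2(p+q)^2 .
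$$

The last constant is less than $0.121$, which proves (3.3). ∎

## 4 Pair inequalities without symmetry

For uniform $\pi$, identify $H$ with $\mathbb C$ by $v_k=2\operatorname{Re}(\zeta\omega^{-k})$, where $\omega=e^{2\pi i/3}$. Then $x=|\zeta|^2$. For nearby $\pi$, use Gram–Schmidt to extend this to a real-linear identification that depends continuously on $\pi$ and still satisfies $x=|\zeta|^2$.

Write $\zeta=re^{i\alpha}$ and define

$$
U=re^{3i\alpha}-\tfrac43r^2,\qquad \Phi=-2\operatorname{Re}U+\tfrac43|U|^2 .
$$

For two likelihood vectors put $\varphi=\alpha-\alpha'$ and

$$
G=-\tfrac14-\tfrac32\cos2\varphi-2\operatorname{Re}\big[U(1+e^{-2i\varphi})\big]-2\operatorname{Re}\big[U'(1+e^{2i\varphi})\big].
$$

### 4.1 A pointwise bound on the excess

**Lemma 4.1.** *If $\pi$ is uniform and $x,x'>0$, then $B\le xx'G$.*

*Proof.* The vector $e$ is bounded, so $B$ is continuous even where $Z=0$. We may therefore assume $Z>0$. Put

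$$
W=2\cos\varphi,\quad P=rr',\quad S=r^2+r'^2,\quad
u_1=re^{i(3\alpha-\varphi)},\quad u_2=r'e^{i(3\alpha'+\varphi)},\quad u=u_1+u_2 .
$$

Then $w=WP$, $u=(\zeta+\zeta')e^{i(\alpha+\alpha')}$ and $|u|^2=S+w$. The vector $y$ corresponds to $\overline{\zeta\zeta'}$. Thus $Z|\zeta^*|=|u+P|$, and (2.3) gives

$$
\frac B{xx'}=N-W^2,\qquad N=\frac{|1-Wu|^2}{1+w}.
$$

Define

$$
N_0=1-2W\operatorname{Re}u+W^2S=|1-Wu_1|^2+|1-Wu_2|^2-1\ge-1 .
$$

Since $(1+w)N=N_0+W^2w$, direct expansion gives three expressions for the difference:

$$
N-N_0=w(W^2-N)=\frac{w(W^2-N_0)}{1+w}=-w+W^2\big(Z|\zeta^*|^2-S\big). \tag{4.1}
$$

We claim that

$$
N-N_0\le\tfrac14+\tfrac14W^2+\tfrac23W^2P. \tag{4.2}
$$

If $0\le W\le2/3$, the first expression in (4.1) is at most $W^3P\le\frac23W^2P$.

If $2/3\le W\le2$, the second expression is at most

$$
(W^2+1)\frac w{1+w}\le\frac{(W^2+1)(1+w)}4 .
$$

On this interval $(W^2+1)/4\le2W/3$, which gives (4.2).

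If $W=-V<0$, we use the third expression and $|\zeta^*|\le1$. Note that $V-V^3\le2/5$. Suppose first that $P\le1/3$. From $Z|\zeta^*|^2\le|u|+P$ and $S=|u|^2+VP$ we get

$$
N-N_0\le V^2(|u|-|u|^2)+P(V+V^2-V^3)\le\tfrac14V^2+\tfrac23V^2P+P\big(V+\tfrac13V^2-V^3\big).
$$

The last bracket is at most $2/5+1/3<3/4$ for $V\le1$, and it decreases for $V\ge1$. So (4.2) holds.

Suppose instead that $1/3\le P\le1$. From $Z|\zeta^*|^2\le1-VP$ and $S\ge2P$ we get

$$
N-N_0-\tfrac14V^2-\tfrac23V^2P\le P\big(V-V^3-\tfrac83V^2\big)+\tfrac34V^2 .
$$

The right side is affine in $P$. At $P=1/3$ it is at most $(V-V^3)/3<1/4$, and at $P=1$ it is at most $V-V^2\le1/4$. This proves (4.2).

Finally, $2P\le S$ gives

$$
\frac B{xx'}\le\tfrac54-\tfrac34W^2-2W\operatorname{Re}u+\tfrac43W^2S
=\tfrac54-\tfrac34W^2-2W\operatorname{Re}\big(Ue^{-i\varphi}+U'e^{i\varphi}\big).
$$

Substituting $W=e^{i\varphi}+e^{-i\varphi}$ shows that the right side is $G$. ∎

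### 4.2 Comparison with the entropies

**Lemma 4.2.** *If $\pi$ is uniform and $x>0$, then*

$$
\Phi\le4(J/x-1)+0.012,\qquad I\ge\tfrac{12}{13}x .
$$

*Proof.* Put $\rho=r\cos3\alpha\in[-1,1]$ and $\beta=r^2-\rho^2\ge0$. The elementary symmetric functions of $v$ are $0$, $-3x$ and $2x\rho$. For $0\le t<1$ it follows that

$$
\frac1{2x}\Big\langle\frac{v^2}{1+tv}\Big\rangle=\frac{1-t\rho}{1-t^2r^2(3-2t\rho)} .
$$

The reciprocal of this positive quantity is

$$
1+t\rho-2t^2\rho^2-t^2\beta\Big(2+\frac1{1-t\rho}\Big)\le1+g_t,
\qquad g_t=t\rho-2t^2\rho^2-t^2\beta(3+t\rho).
$$

Hence $-1<g_t\le t\rho-2t^2\rho^2\le1/8$. By (2.1) and Jensen's inequality for the density $2(1-t)$,

$$
\frac Ix\ge\frac1{1+\rho/3-\rho^2/3}\ge\frac{12}{13}.
$$

For $-1<g\le1/8$ we have $1/(1+g)\ge1-g+\frac89g^2$. So (2.1) also gives $J/x-1\ge\int_0^1(-g_t+\frac89g_t^2)\,dt$. The polynomials involved are

$$
\Phi=-2\rho+4r^2-\tfrac{32}9\rho r^2+\tfrac{64}{27}r^4,\qquad
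\int_0^1g_t\,dt=\tfrac12\rho-\tfrac23\rho^2-\beta\big(1+\tfrac14\rho\big),
$$

$$
\int_0^1g_t^2\,dt=\tfrac13\rho^2-\rho^3+\tfrac45\rho^4-\beta\big(\tfrac32\rho-2\rho^2-\tfrac23\rho^3\big)+\beta^2\big(\tfrac95+\rho+\tfrac17\rho^2\big).
$$

Substituting $r^2=\rho^2+\beta$, we find that $\Phi-4(J/x-1)$ is at most

$$
\Big[\tfrac4{27}\rho^2-\tfrac{64}{135}\rho^4\Big]
+\beta\Big[\tfrac79\rho-\tfrac{64}{27}\rho^2(1+\rho)\Big]
-\beta^2\Big[\tfrac{544}{135}+\tfrac{32}9\rho+\tfrac{32}{63}\rho^2\Big].
$$

The first bracket is at most $5/432$. For $-1\le\rho\le0$ the other two terms are nonpositive. For $\rho\ge0$ their sum is at most $\beta/15-4\beta^2\le1/3600$. Since $5/432+1/3600<0.012$, the lemma follows. ∎

### 4.3 Unequal stationary weights

**Lemma 4.3.** *There is an absolute constant $\varepsilon_0\in(0,1/300]$ such that, whenever (1.1) holds and $x,x'>0$,*

$$
\frac B{xx'}\le G+10^{-4},\qquad \Phi\le4(J/x-1)+0.0121,\qquad I\ge0.9225\,x. \tag{4.3}
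$$

*Proof.* Write $v=r\hat v$, where $\hat v=\hat v(\pi,\alpha)$ corresponds to $e^{i\alpha}$. Consider the triples $(\pi,r,\alpha)$ with $\max_i|\pi_i-1/3|\le1/300$, $r\ge0$ and $1+r\hat v\ge0$. They form a compact set.

By (2.1), $J/x$ and $I/x$ are integrals of $\langle\hat v^2/(1+tr\hat v)\rangle$ against nonnegative weights. These formulas extend both ratios to $r=0$, with value $1$. Fatou's lemma shows that the extensions are lower semicontinuous.

For two such triples with the same $\pi$, put $W=\langle\hat v\hat v'\rangle=2\cos\varphi$. Where $Z>0$, equation (2.3) gives

$$
\frac B{xx'}=\frac{\|\hat v\hat v'-W(1+v+v')\|^2}{2Z}-W^2 .
$$

This is continuous, including at $rr'=0$. Near a point with $Z=0$, the product $rr'$ is bounded below and $Z\|e\|^2$ tends to zero. So $B/(xx')$ is continuous there as well.

Consequently $B/(xx')-G$, $\Phi-4(J/x-1)$ and $-I/x$ are upper semicontinuous on compact sets. Where $\pi$ is uniform, Lemmas 4.1 and 4.2 bound them by $0$, $0.012$ and $-12/13$; the bounds extend to zero radii by continuity. By compactness, the same bounds increased by $10^{-4}$ hold for all $\pi$ near the uniform law. ∎

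This is the constant $\varepsilon_0$ of Theorem 1.1. Note that (1.1) implies $\min_i\pi_i\ge0.33$.

### 4.4 The averaged inequality

For an experiment with $\bar x>0$, define its *anisotropy* to be $\delta=\mathbb E\zeta^2/\bar x$. The eigenvalues of $\Sigma$ are $\bar x(1\pm|\delta|)$.

**Proposition 4.4 (Pair inequality).** *Assume (1.1). For two experiments with $\bar x,\bar x'>0$ and finite $\bar J,\bar J'$,*

$$
\bar x^*\le\bar x+\bar x'+\bar x\bar x'\Big(-\frac9{40}+\frac34|\delta-\delta'|^2\Big)+4\bar x'(\bar J-\bar x)+4\bar x(\bar J'-\bar x'). \tag{4.4}
$$

*Proof.* Let $\tilde{\mathbb E}$ denote expectation under the product law weighted by $xx'/(\bar x\bar x')$. The two vectors remain independent, and $\tilde{\mathbb E}e^{2i\alpha}=\delta$. Put $\Gamma=\tilde{\mathbb E}[Ue^{-2i\alpha}]$, and define $\Gamma'$ in the same way. Then

$$
\tilde{\mathbb E}G=-\tfrac14+\tfrac34\big(|\delta-\delta'|^2-|\delta|^2-|\delta'|^2\big)-2\,\tilde{\mathbb E}\operatorname{Re}(U+U')-2\operatorname{Re}(\Gamma\delta'+\Gamma'\delta).
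$$

Completing the square gives $-2\operatorname{Re}(\Gamma\delta')-\frac34|\delta'|^2\le\frac43|\Gamma|^2\le\frac43\tilde{\mathbb E}|U|^2$, and likewise with the experiments exchanged. Therefore

$$
\tilde{\mathbb E}G\le-\tfrac14+\tfrac34|\delta-\delta'|^2+\tilde{\mathbb E}\Phi+\tilde{\mathbb E}\Phi'.
$$

Now use (2.4), (4.3), the identity $\tilde{\mathbb E}[J/x]=\bar J/\bar x$, and $-\frac14+10^{-4}+2(0.0121)<-\frac9{40}$. ∎

## 5 Combining identical branches

Some dependence on direction in (4.4) is unavoidable. If $\pi$ is uniform and $v,v'$ lie on perpendicular lines, then $w=0$ and $B=xx'$. We now show that identically distributed branches cannot exploit this effect.

**Proposition 5.1 (Branch inequality).** *Assume (1.1), and let an experiment satisfy $\bar x\le\tau$ and $\bar J\le\tau$, where $\tau>0$. For every $n\ge2$, the product of $n$ copies satisfies*

$$
\bar x_n\le n\tau-\frac{\min(\tau,1)^2}{200}.
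$$

*Proof.* Subscripts denote the number of copies. Since $x\le(1/0.33-1)/2<1.02$ pointwise, we may assume $\tau\le1$. Let $n\ge2$ be the first index at which the inequality fails, and put $j=n-1$. Then

$$
\bar x_j\le j\tau,\qquad \bar x_n>n\tau-\frac{\tau^2}{200}\ge\frac{399}{400}\,n\tau. \tag{5.1}
$$

In particular $\xi=\bar x_1$ is positive. Put

$$
s=\xi/\tau\le1,\qquad a=|\delta_1|,\qquad z=j\xi,\qquad h=\frac{z(1+a^2)}{1+\frac23z(1+a)} .
$$

Thus $\|\Sigma_1\|_{\rm op}=\xi(1+a)$ and $\operatorname{tr}\Sigma_1^2=2\xi^2(1+a^2)$.

*Step 1: the redundancy is small.* The ratio

$$
\frac{(1+w)\log(1+w)-w}{w^2}=\int_0^1\frac{1-t}{1+tw}\,dt
$$

decreases in $w$. We always have $w\le1/0.33-1=67/33$, where the ratio is $0.322\ldots$. Hence $\mathbb E[Z\log Z]\ge\frac8{25}\operatorname{tr}\Sigma\Sigma'$ for any two experiments. By (2.5) and Lemma 2.2,

$$
n\bar I_1-\bar I_n\ge\frac8{25}\sum_{i=1}^j\frac{2i\,\xi^2(1+a^2)}{1+(i-1)\xi(1+a)}\ge\frac8{25}\,n\xi h .
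$$

The last step is Jensen's inequality with weights proportional to $i$. These have total $jn/2$, and under them $i-1$ has mean $2(j-1)/3$.

Equation (2.2) gives $\bar I_1\le\tau(2+s)/3$. Equations (4.3) and (5.1) give $\bar I_n>\frac{23}{25}n\tau$. Combining the three bounds, we obtain

$$
sh<\frac{25s-19}{24}. \tag{5.2}
$$

In particular, $s>19/25$ and $h<1/4$.

*Step 2: the anisotropies are close.* By Lemma 2.2, $\Sigma_j=c\Sigma_1+R$ with $R\succeq0$ and $c=j/(1+z(1+a))$. The quantity $\mathbb E\zeta^2$ is a linear function of $\Sigma$, and on positive operators its modulus is at most half the trace. So $\delta_j$ is a convex combination of $\delta_1$ and a point of the closed unit disc. The weight of $\delta_1$ is

$$
\frac{c\xi}{\bar x_j}\ge\frac s{1+z(1+a)} .
$$

Using $(1+a)^2\le2(1+a^2)$ and (5.2), we get

$$
|\delta_j-\delta_1|\le(1+a)(1-s)+\frac{sz(1+a)^2}{1+z(1+a)}\le2(1-s)+2sh<\frac{5+s}{12}\le\frac12. \tag{5.3}
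$$

*Step 3: the partial product is weak.* The definition of $h$ says that $z\,[1+a^2-\frac23h(1+a)]=h$. Since $h<1/4$, the bracket is at least $119/144$. Hence $z\le144h/119<36/119$.

Put $\eta=1/s-1\ge0$. Then (5.2) reads $h<(6-19\eta)/24$, and so

$$
\bar x_j\le z(1+\eta)\le\frac6{119}(6-13\eta),\qquad
\frac1{\bar x_j}\ge\frac{119}{36}\Big(1+\frac{13\eta}6\Big)\ge\frac{119}{36}+7\eta .
$$

It follows that

$$
(4\bar x_j-1)(\tau-\xi)=\bar x_j\xi\,\eta\Big(4-\frac1{\bar x_j}\Big)\le\bar x_j\xi\,\eta\Big(\frac{25}{36}-7\eta\Big)\le\frac{\bar x_j\xi}{50}. \tag{5.4}
$$

*Step 4: the contradiction.* Apply Proposition 4.4 to $j$ copies and one further copy. Since $\bar J_j\le j\tau$,

$$
\bar x_n-n\tau\le\bar x_j\xi\Big(-\frac9{40}+\frac34|\delta_j-\delta_1|^2\Big)+(4\xi-1)(j\tau-\bar x_j)+(4\bar x_j-1)(\tau-\xi).
$$

If $j\ge2$, then $\xi=z/j<1/4$, so the middle term is nonpositive. By (5.3) and (5.4), the right side is at most

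$$
\Big(-\frac9{40}+\frac3{16}+\frac1{50}\Big)\bar x_j\xi=-\frac7{400}\,\bar x_j\xi .
$$

If $j=1$, then $\delta_j=\delta_1$ and the last two terms coincide. The right side is at most $(-\frac9{40}+\frac2{50})\bar x_j\xi$, so the same bound holds.

Data processing gives $\bar x_j\ge\xi>19\tau/25$. Thus $\bar x_n-n\tau<-\tau^2/100$, contrary to (5.1). ∎

## 6 Normal channels: exclusion of small limits

This section is needed only for Theorem 1.2.

**Proposition 6.1 (Local gap).** *Fix an offspring law with $d>1$ and $\mathbb ED^3<\infty$. There is $c_*>0$ such that, for every normal $K$ with $\min_i\pi_i\ge3/10$ and $d\lambda^2\le1$, the limit $\mu_\infty=\lim_\ell\mu_\ell$ is either zero or at least $c_*$.*

*Proof.* Constants below depend only on the offspring law. For any two likelihood vectors, with $A=\|v\|$ and $A'=\|v'\|$, we have

$$
\|e\|\le CAA',\qquad Z\|e\|^2\le\|y\|^2+C(AA')^2(A+A'). \tag{6.1}
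$$

For $|w|\le1/2$ these bounds follow from (2.3). For $|w|>1/2$ we have $AA'>1/2$, and all the quantities involved are bounded. The first bound and $Z\le1+AA'$ also give

$$
Z\|v^*\|^3\le A^3+A'^3+CAA'(A+A'). \tag{6.2}
$$

Consider products of $j$ copies of one experiment. Write $\xi=\bar x_1$, and let $N_j$ be the mean of $\|v\|^3$ for $j$ copies. By (2.1), $\frac3{10}x\le I\le2x$. By (2.5), $\bar I$ is subadditive. Hence $\bar x_j\le Cj\xi$. Summing the increments given by (2.4), (6.1) and (6.2), we obtain

$$
\|\Sigma_j-j\Sigma_1\|_{\rm op}\le Cj^2\xi^2,\qquad N_j\le jN_1+Cj^2\xi^{3/2}. \tag{6.3}
$$

The leading part of $\mathbb EB$ is the bilinear form

$$
\mathcal Q(\Sigma,\Sigma')=\mathbb E\big[\tfrac12\|y\|^2-w^2\big]=\tfrac12\,\mathbb E\langle v^2v'^2\rangle-\tfrac32\operatorname{tr}\Sigma\Sigma'.
$$

Let $F_{ik}=\mathbb E[v_iv_k]$ for one copy. Since $\sum_k\pi_kF_{ik}=0$, Cauchy–Schwarz gives

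$$
\sum_k\pi_kF_{ik}^2\ge\frac{\pi_i}{1-\pi_i}F_{ii}^2\ge\frac37F_{ii}^2 .
$$

Averaging over $i$ shows that $\sum_i\pi_iF_{ii}^2\le\frac73\operatorname{tr}\Sigma_1^2$. Therefore $\mathcal Q(\Sigma_1,\Sigma_1)\le-\frac13\operatorname{tr}\Sigma_1^2\le-\frac23\xi^2$. Together with (6.1) and (6.3), this gives

$$
\bar x_{j+1}\le\bar x_j+\xi-\tfrac23j\xi^2+Cj^2\big(\xi^{5/2}+\xi N_1\big). \tag{6.4}
$$

Apply these bounds to the depth-$\ell$ experiment passed through an edge. Let $\nu_\ell$ be the mean of $\|v\|^3$ at depth $\ell$. Normality gives $\|Kv\|\le\lambda\|v\|$ on $H$. Hence $\xi\le\mu_\ell/d$ and $N_1\le d^{-3/2}\nu_\ell$. Sum (6.4) over $j$, and average it and (6.3) over $D$. For some $c>0$,

$$
\nu_{\ell+1}\le d^{-1/2}\nu_\ell+C\mu_\ell^{3/2},\qquad
\mu_{\ell+1}\le d\xi-c\xi^2+C\big(\mu_\ell^{5/2}+\mu_\ell\nu_\ell\big).
$$

The first inequality implies $\limsup_\ell\nu_\ell\le C\mu_\infty^{3/2}$. If $\mu_\infty$ is small, then $d\xi-c\xi^2$ is increasing on $[0,\mu_\ell/d]$ for all large $\ell$. We may then replace $\xi$ by $\mu_\ell/d$ and let $\ell\to\infty$. The result is $c\,\mu_\infty^2/d^2\le C\mu_\infty^{5/2}$, which excludes small positive values of $\mu_\infty$. ∎

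## 7 Completion of the proofs and the block model

*Proof of Theorem 1.1.* Proposition 2.3 gives reconstruction when $\kappa=d\lambda^2>1$. It also gives the two lower bounds on $\mu_\ell$. Assume from now on that $\kappa\le1$.

Let $J_\ell$ be the value of $\bar J$ at depth $\ell$. All entries of $K$ are positive. Hence likelihood vectors at positive depths are positive, and $J_1<\infty$ by (2.5). Put

$$
T_\ell=\max\{\mu_\ell,\ \lambda J_\ell+(1-\lambda)\mu_\ell\}\qquad(\ell\ge1).
$$

By Proposition 3.1, the depth-$\ell$ experiment passed through an edge has both $\bar x$ and $\bar J$ at most $\lambda^2T_\ell$. Apply (2.5) and Proposition 5.1 for each offspring count, and average:

$$
J_{\ell+1}\le\kappa T_\ell,\qquad
\mu_{\ell+1}\le\kappa T_\ell-\frac{\mathbb P(D\ge2)}{200}\min(\lambda^2T_\ell,1)^2 .
$$

In particular $T_\ell\le T_1$. Since $\lambda<1$ and $\mathbb P(D\ge2)>0$, there is $c>0$ such that

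$$
T_{\ell+1}\le\kappa T_\ell-cT_\ell^2 .
$$

This gives $T_\ell\le\kappa^{\ell-1}T_1$. It also gives $1/T_{\ell+1}\ge1/T_\ell+c$, and hence $T_\ell\le C/\ell$. Since $\mu_\ell\le T_\ell$, the theorem follows. ∎

*Proof of Theorem 1.2.* Matrices near $P_\theta$ are irreducible and aperiodic, with $\min_i\pi_i\ge3/10$, and $\pi$ and $\lambda$ are continuous there. Proposition 2.3 covers every $K$ with $d\lambda^2>1$. If $d\theta^2>1$, this accounts for a whole neighborhood.

Suppose that $d\theta^2\le1$. By [11, Theorem 1.1], as stated in Section 1.2, there is a depth $\ell$ with $\mu_\ell(P_\theta)<c_*$.

The quantity $\mu_\ell$ is continuous in $K$. Indeed, on a fixed finite tree, $1+2\bar x$ is a finite sum of terms $\pi_i\,\mathbb P(Y\mid i)^2/\mathbb P(Y)$, where $Y$ ranges over boundary configurations. Each term is at most $\mathbb P(Y)/\pi_i$, so it extends continuously by zero where $\mathbb P(Y)=0$. Bounded convergence handles the average over trees.

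Hence $\mu_\infty(K)\le\mu_\ell(K)<c_*$ for all $K$ near $P_\theta$. If such a $K$ is normal and $d\lambda^2\le1$, Proposition 6.1 gives $\mu_\infty(K)=0$. ∎

*Proof of Corollary 1.3.* Abbe and Sandon [1, Theorem 1] give weak recovery in time $O(n\log n)$ whenever $\lambda_2^2>\lambda_1$. Here $\lambda_1,\lambda_2$ are the first two distinct eigenvalues of $\operatorname{diag}(\pi)M$ in order of modulus. In our setting $\lambda_1=d$ and $|\lambda_2|=d\lambda$, so their condition is $d\lambda^2>1$.

Suppose that $d\lambda^2\le1$, so that $a_\ell\to0$ on the Poisson tree. The transfer theorem of [10] is stated for the symmetric model, so we give a direct argument, following Mossel, Neeman and Sly [9].

Let $\mathcal G$ be the graph. Fix $\ell\ge1$, and let $\mathcal B$ be the set of vertices at distance less than $\ell$ from $\{1,2\}$. Reveal $\mathcal G$ and all labels outside $\mathcal B$. The conditional law of the labels in $\mathcal B$ is proportional to

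$$
\prod_{v\in\mathcal B}\pi_{\sigma_v}\prod_{uv\text{ edge}}M_{\sigma_u\sigma_v}\prod_{uv\text{ non-edge}}\big(1-M_{\sigma_u\sigma_v}/n\big),
$$

where the last two products run over pairs meeting $\mathcal B$.

With probability $1-o(1)$, the edges meeting $\mathcal B$ form two disjoint trees with at most $\log n$ vertices, and the revealed community sizes are $\pi_in+O(n^{2/3})$. Since $\sum_jM_{ij}\pi_j=d$ for every $i$, the last product is then $e^{-d|\mathcal B|}(1+o(1))$, uniformly in the unrevealed labels. The remaining factors give the posterior law for two independent broadcast processes, conditioned on their spins at depth $\ell$.

By the usual breadth-first coupling, these two trees with their spins converge in total variation to two independent Poisson broadcast trees of depth $\ell$. Convexity of total variation therefore gives

$$
\limsup_{n\to\infty}\ \mathbb E\big\|\mathbb P((\sigma_1,\sigma_2)\in\cdot\mid\mathcal G)-\pi\otimes\pi\big\|_{\rm TV}\le2a_\ell .
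$$

Letting $\ell\to\infty$ shows that the left side is zero.

Put $f_i(\sigma)=\mathbf 1_{\sigma=i}-\pi_i$. For any set $S$ computed from $\mathcal G$ and independent randomness, exchangeability of the vertices gives

$$
\mathbb E\Big(\frac1n\sum_{v\in S}f_i(\sigma_v)\Big)^2\le\frac1n+\mathbb E\big|\mathbb E[f_i(\sigma_1)f_i(\sigma_2)\mid\mathcal G]\big|\longrightarrow0 .
$$

Thus $|S\cap\Omega_i|/|\Omega_i|-|S|/n\to0$ in probability for every $i$, and weak recovery is impossible. ∎
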